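# What Episodic Memory Adds to Expectile Value Learning, and Why Advantage Weighting Loses It

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based Episodic Memory (VEM) combines expectile regression with the best $n$-step return along each logged trajectory, and extracts a policy by advantage weighting. Its existing analysis treats the memory as an accelerator that leaves the fixed point unchanged. We ask what the memory changes in deterministic environments, and whether the actor profits from it. We show that it multiplies the expectile odds $\beta=\tau/(1-\tau)$ by the length of the stretches on which the data follow a good policy. If length-$L$ windows of a policy are covered with ratio $C_L$, the best memory return is within $C_L/(\beta L)$ of that policy's return. This holds for every $\tau\in(0,1)$ and is tight up to a constant. Advantage weighting can lose the whole gain, and can return almost nothing where behavior cloning is almost optimal. We prove that weights exponential in the horizon are necessary and sufficient to prevent this. A policy that carries one extra number attains the critic's value with 0/1 weights.

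## 1 Introduction

An offline learner improves on its data by stitching together the good parts of different trajectories. Expectile methods do so without evaluating unseen actions, by replacing the maximum over actions with a $\tau$-expectile (Ma et al., 2022; Kostrikov et al., 2022). They recover the best in-support value as $\tau\to1$, and at $\tau=1/2$ they only evaluate the behavior policy.

VEM (Ma et al., 2022) adds a memory backup, which takes the best of all $n$-step returns along a trajectory. Its authors analyze an operator that maximizes over $n$ *after* averaging over trajectories, and prove that for $\tau>1/2$ it has the same fixed point as the one-step method. Two things are left unexplained. The algorithm maximizes on each trajectory, *before* averaging. Moreover, 17 of its 21 reported settings use $\tau<1/2$, including every AntMaze task, although a one-step expectile in this range is pessimistic even about the behavior policy.

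We therefore ask two questions in the deterministic setting for which VEM was designed. How much stitching does the memory perform at a fixed $\tau$? Does the advantage-weighted actor collect the value that the critic finds?

We make three contributions. First, we prove a sharp lower bound on the memory returns that charges a stitched policy only for *entering* a trajectory, so that following one is free. This gives the rate $C_L/(\beta L)$, and shows how a level far below $1/2$ can be nearly optimal. Second, we prove that the logarithmic range of the advantage weights must be $\Theta(H)$ for the actor to match this critic over horizon $H$. Without the memory, 0/1 weights suffice. Third, we show that running the memory recursion forward at test time repairs the actor.

## 2 Background

### 2.1 Preliminaries

We consider a finite deterministic MDP with state layers $\mathcal S_0,\dots,\mathcal S_H$ and action set $\mathcal A$. Every complete path has return $G=\sum_{t<H}r_t\in[0,1]$. A discount can be absorbed into the rewards, which only rescales the critic in each layer.

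A *dataset* $\mathcal D$ is any probability distribution on complete paths, such as a finite log or the law of a behavior policy. It is *Markov* if it is generated by a Markov policy $\mu$. Expectations are under $\mathcal D$ unless marked otherwise, and $J(\cdot)$ denotes expected return. Behavior cloning reproduces the occupancies of $\mathcal D$, so its return is $J(\mathcal D)$.

Write $x^\pm=\max(\pm x,0)$ and $\beta=\tau/(1-\tau)$. The $\tau$-expectile of $X$ is the unique $v$ with $\beta\,\mathbb E(X-v)^+=\mathbb E(X-v)^-$ (Newey & Powell, 1987). It is monotone in $X$ and lies between the extreme values of $X$.

### 2.2 Value-based Episodic Memory

Fix a maximal rollout length $N\in\{1,2,\dots,\infty\}$, and set $V=0$ on $\mathcal S_H$. Along a trajectory define

$$
\delta_t=r_t+V(s_{t+1})-V(s_t),\qquad
A_t=\max_{1\le n\le \min(N,H-t)}\sum_{k=t}^{t+n-1}\delta_k,\qquad
R_t=V(s_t)+A_t .
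$$

The *memory return* $R_t$ is the best $n$-step return, and depends on $V$ only through later layers. The critic is its conditional expectile:

$$
\beta\,\mathbb E[A_t^+\mid s_t=s]=\mathbb E[A_t^-\mid s_t=s]. \tag{1}
$$

Backward induction gives a unique solution on the states in the data. The case $N=1$ is one-step Expectile $V$-Learning (EVL). The experiments of Ma et al. use $N=\infty$.

Put $\tilde R_t=\max(R_t,V(s_t))$ and $\tilde R_H=0$. Then

$$
R_t\le r_t+\tilde R_{t+1},\qquad\text{with equality if }N=\infty. \tag{2}
$$

Let $U=\mathbb E\tilde R_0$. Let $\bar R(s)$ be the largest memory return recorded at $s$, with $\bar R=0$ on $\mathcal S_H$. Note that $V\le\bar R$.

A *weight* is a nondecreasing function $f\ge0$ that is positive on $(0,\infty)$. Maximizing $\sum_t\mathbb E[f(A_t)\log\pi(a_t\mid s_t)]$ gives the actor

$$
\pi_f(a\mid s)\ \propto\ \mathbb E\big[f(A_t)\,\mathbf 1\{a_t=a\}\mid s_t=s\big].
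$$

By (1), the weights at $s$ can all vanish only if all advantages there are zero. In that case $\pi_f$ clones the data.

Equation (1) applies the expectile loss directly to the memory return, as does the asymmetric loss of Hu et al. (2021). The pseudocode of Ma et al. instead takes a gradient expectile step before the maximum and then fits by least squares. Appendix A.8 extends our critic bounds to that ordering for Markov data.

## 3 Method

### 3.1 Stitching Plans

We compare the critic with paths assembled from the data. A *stitching plan* $\nu$ draws times $0=t_0\le t_1<\dots<t_{K+1}=H$ and data trajectories $i_0,\dots,i_K$, where $K$ may be random. It follows $i_k$ during $[t_k,t_{k+1})$. Each piece has length at most $N$, and $i_{k-1}$ and $i_k$ must be in the same state at time $t_k$. The first piece may be empty.

For $k\ge1$ we say that the plan *enters* $i_k$ at time $t_k$. Its *congestion* is

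$$
\kappa(\nu)=\max_{t,\,i}\ \frac{\nu(\text{the plan enters } i\text{ at time }t)}{\mathcal D(i)} .
$$

Concentrability counts every visit to a piece of data, whereas congestion counts only entries.

### 3.2 Promise-Keeping Policy Learning

The actor $\pi_f$ compares each return with the local baseline $V(s_t)$. We replace this baseline with a *promise* $g_t$. The policy is trained by weighted regression with weight $\mathbf 1\{R_t\ge g\}$, and is run as follows:

$$
a_t\sim\mathcal D(\,\cdot\mid s_t,\ R_t\ge g_t),\qquad g_{t+1}=\max\big(g_t-r_t,\ V(s_{t+1})\big). \tag{3}
$$

The update is recursion (2) run forward. When $g_t=V(s_t)$, the policy is the usual actor with indicator weights.

**Proposition 1.** *Start (3) at any state $s$ in the data with a promise $g\le\bar R(s)$. The policy is well defined at every step and collects at least $g$ on every run.*

Hence every memory return is attainable, and $U\le1$. Starting from $\bar R(s_0)$ earns at least $\bar R(s_0)$. Starting from $\tilde R_0$ of a random data trajectory earns at least $U$ on average. Conditioning on returns is an established idea (Section 5), and we use it to turn bounds on memory returns into bounds on a policy.

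## 4 Theoretical Analysis

We first bound the critic, then analyze the actor, and finally give a toy example. All proofs are in Appendix A.

### 4.1 Stitching Property of the Critic

Define the *effective odds* $b=\beta-1/N$, with $1/\infty=0$. We assume $b>0$ in this subsection, that is, $\tau>1/(N+1)$. The analysis rests on a budget for the advantages.

**Lemma 1.** $\displaystyle b\sum_{t<H}\mathbb E A_t^+\le U-J(\mathcal D)$, *with equality if $N=\infty$.*

Each $A_t^+$ is a gain over a stretch of up to $N$ steps, and these stretches overlap. Even so, their total is bounded independently of $H$. The reason is that a bad action is charged to only one $A_t^-$, since the memory cuts earlier returns before it.

**Theorem 1.** *Every stitching plan $\nu$ with congestion $\kappa$ satisfies*

$$
J(\nu)\le \mathbb E_\nu\tilde R_0^{\,i_0}+\frac{\kappa}{b}\big(U-J(\mathcal D)\big).
$$

*In particular, if $i_0$ has law $\mathcal D$, then*

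$$
U-J(\mathcal D)\ \ge\ \frac{b}{b+\kappa}\big(J(\nu)-J(\mathcal D)\big).
$$

*For $N=\infty$, equality is attained for every $\beta>0$ and $\kappa>0$.*

To apply this to a policy $\pi$, let $w_t=(s_k,a_k)_{t\le k<\min(t+L,H)}$ be the window of length $L$ at time $t$, and define

$$
C_L(\pi)=\max_{t,\,w}\frac{\mathbb P_\pi(w_t=w)}{\mathcal D(w_t=w)} .
$$

Here $0/0=0$. The coefficient $C_1$ is single-policy concentrability (Rashidinejad et al., 2021).

**Corollary 1.** *For every policy $\pi$ and every $L\le\min(N,H)$,*

$$
J(\pi)-\mathbb E_\pi\bar R(s_0)\ \le\ \frac{C_L(\pi)}{b\,L}.
$$

*Conversely, for all $\tau$, $N$, $L$ and $C\ge4$, there is an instance with $C_L(\pi)\le C$ in which the left side is at least $C/(C+4\beta L)$.*

For $N=1$ this gives the horizon-free bound $C_1/(\beta-1)$ for EVL. For $N=\infty$ it gives $\min_L C_L/(\beta L)$, and the algorithm need not know the best $L$.

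For Markov data there is a bound without windows. Let $d^\pi$ and $d^\mu$ denote occupancy probabilities.

**Corollary 2.** *Let $N=\infty$ and let $\mathcal D$ be generated by a Markov policy $\mu$. Every Markov policy $\pi$ with the same initial distribution satisfies*

$$
J(\pi)-U\le\frac{\kappa_\pi}{\beta}\big(U-J(\mu)\big),\qquad
\kappa_\pi=\max_{s,a}\frac{d^\pi(s)\,\big(\pi(a\mid s)-\mu(a\mid s)\big)^+}{d^\mu(s,a)} .
$$

If $\pi$ is deterministic and $\mu$ departs from it with probability at most $q$ in each state, then $\kappa_\pi\le qC_1(\pi)$.

**Remark 1.** *The rollout length changes the fixed point, and with unbounded rollouts the level $1/2$ has no special role. For example, $\tau=0.3$ with $C_{200}=5$ gives an error below $0.06$. Lemma 1 and Theorem 1 use only the average of (1) over all states and times. They therefore also hold at any semi-gradient fixed point of a network with an output bias, although Proposition 1 need not.*

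### 4.2 Advantage-Weighted Learning

Suppose first that $N=1$ and that $f$ vanishes on $(-\infty,0)$. Then $\pi_f$ takes only actions with $\delta_t\ge0$, so it earns at least $V(s_0)$. If $\tau\ge1/2$, then $\mathbb E\delta_t\le0$ at every step, and so $\pi_f$ is at least as good as behavior cloning.

The memory destroys both guarantees. We measure the steepness of a weight by its range on positive advantages:

$$
B_\epsilon(f)=f(1)/f(\epsilon/4).
$$

This equals $1$ for the indicator and $4/\epsilon$ for the ReLU. It is at most $e^{1/\alpha}$ for the softmax at temperature $\alpha$.

**Theorem 2.** *Let $N=\infty$, $\tau\in(0,1)$ and $\epsilon\in(0,1/5]$. There are $c,H_0>0$, depending only on $\tau$ and $\epsilon$, with the following property. For every $H\ge H_0$, every $\theta\in(0,1)$ and every weight with $\ln B_\epsilon(f)\le cH$, there are an MDP of horizon $H$, with one initial state and three actions, and a dataset such that:*

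1. *a fraction $1-\theta$ of the data has return $1-\epsilon$, and $V(s_0)>1-\epsilon$;*
2. *$J(\pi_f)\le2\epsilon+1-\theta$;*
3. *$J(\pi_f)\le2\epsilon$ if $f$ vanishes on $(-\infty,0)$.*

*If $\ln B_\epsilon(f)\le cH/\ln H$, the dataset can be taken to be Markov.*

With $\theta=1-\epsilon$, the critic reports an attainable value above $1-\epsilon$, and the actor earns at most $3\epsilon$. With $\theta=\epsilon$, behavior cloning earns at least $1-2\epsilon$, and the ReLU actor earns at most $2\epsilon$. On that same dataset, for $\tau\ge1/2$, switching the memory off restores a return of at least $1-2\epsilon$.

The cause is a change of baseline. The memory carries a rare good continuation backward, and the actor is drawn toward it. When the actor reaches the decisive state, the baseline has dropped, and common mediocre actions also have positive advantage.

Exponentially steep weights do prevent this.

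**Proposition 2.** *Let $N=\infty$, let there be one initial state, and let $f(x)=e^{x/\alpha}$. For every dataset,*

$$
J(\pi_f)\ \ge\ U-\alpha H\ln\big(|\mathcal A|(1+\beta)\big).
$$

**Remark 2.** *Fix $\tau$, $\epsilon\le1/5$ and $|\mathcal A|\ge3$. Among weights that guarantee $J(\pi_f)\ge V(s_0)-\epsilon$ on all instances of horizon $H$ with one initial state, the least possible $\ln B_\epsilon(f)$ is $\Theta(H)$. In particular, no fixed weight works for all horizons. Policy (3) meets the guarantee exactly with 0/1 weights.*

### 4.3 Toy Example

Take two equally likely trajectories with different initial states. They share the states $x_1,\dots,x_L$. At $x_L$ the first ends with reward $0$ and the second with reward $1$. All other rewards are zero. From the first initial state, the stitched path earns $1$ and has $C_L=2$.

Suppose the critic is the expectile of any fixed convex combination of $n$-step returns. This includes one-step, $n$-step and $\lambda$-return targets. Then $V(x_t)=\tau$ for all $t$. Indeed, by backward induction the two targets at $x_t$ are $\omega\tau$ and $\omega\tau+1-\omega$, where $\omega$ is the weight of the returns that bootstrap at a shared state. Their expectile is $\tau$. The overlap is of no use to these methods.

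With the memory and $N=\infty$, the two targets at $x_t$ are $V(x_{t+1})$ and $1$ for $t<L$. Each shared state therefore multiplies the error by $1-\tau$, and the first trajectory has

$$
R_0=V(x_1)=1-(1-\tau)^L .
$$

## 5 Related Work

**Expectile Value Learning.** Ma et al. (2022) and Kostrikov et al. (2022) prove optimality in the limit $\tau\to1$. Hansen-Estruch et al. (2023) identify the implicit actor of a one-step expectile critic. Ghanem & Ghogho (2026) fit upper expectiles of fixed $n$-step returns. For deterministic dynamics they prove monotonicity in $\tau$ and vanishing operator bias at $\tau=1$ under segment coverage. Corollary 1 gives a tight rate at finite $\tau$, and Section 4.3 shows that a fixed $n$ does not obtain the factor $L$.

**Episodic Control.** Hu et al. (2021) and Wang et al. (2021) maximize over $n$ along trajectories, and Abraham et al. (2026) enforce the related inequalities through penalties. These methods also maximize over actions. Our question concerns what the memory achieves without that maximum. For $N=\infty$, the identity behind Lemma 1 is the reflection identity for Lindley's (1952) recursion. The notion of congestion is adapted from multicommodity flows (Sinclair, 1992).

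**Policy Extraction.** Advantage-weighted regression (Peng et al., 2019) can be risk-seeking under stochastic dynamics (Wang et al., 2020), and is an empirical bottleneck (Park et al., 2024). Theorem 2 needs neither stochastic dynamics nor estimation error. Brandfonbrener et al. (2022) analyze return conditioning under coverage of whole-episode returns. Yamagata et al. (2023) condition on returns relabeled by recursion (2) with a separately learned critic. Liu et al. (2025) prove stitching guarantees by conditioning on the largest in-distribution return at every step. Policy (3) is a threshold variant of these methods. What is new is the quantitative bound on what it earns from an expectile critic, and the proof that advantage weighting needs exponential weights to match that critic.

## 6 Conclusion

In deterministic environments, episodic memory multiplies the expectile odds by the length of the covered stretches. This offers an explanation for the small values of $\tau$ used with VEM. The same mechanism separates the critic from its advantage-weighted actor, which then needs exponential weights. A carried promise closes the gap.

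Our guarantees concern exact fixed points. We make no claim about stochastic dynamics or about the sample complexity of fitting (3), which may condition on rare events. For Markov data, a factor $\ln H$ remains between Theorem 2 and Proposition 2.

## References

- Abraham, Shi, Finn (2026). Long-horizon Q-learning: accurate value learning via n-step inequalities. arXiv:2605.05812.
- Brandfonbrener, Bietti, Buckman, Laroche, Bruna (2022). When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS.
- Ghanem, Ghogho (2026). Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034.
- Hansen-Estruch, Kostrikov, Janner, Kuba, Levine (2023). IDQL: implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573.
- Hu, Ye, Zhu, Ren, Zhang (2021). Generalizable episodic memory for deep reinforcement learning. ICML.
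- Kostrikov, Nair, Levine (2022). Offline reinforcement learning with implicit Q-learning. ICLR.
- Lindley (1952). The theory of queues with a single server. Proc. Cambridge Philos. Soc. 48.
- Liu, Yang, Wang, Xu, Zhou (2025). How to provably improve return conditioned supervised learning? arXiv:2506.08463.
- Ma, Yang, Hu, Liu, Yang, Zhang, Zhao, Liang (2022). Offline reinforcement learning with value-based episodic memory. ICLR; arXiv:2110.09796.
- Newey, Powell (1987). Asymmetric least squares estimation and testing. Econometrica 55.
- Park, Frans, Levine, Kumar (2024). Is value learning really the main bottleneck in offline RL? NeurIPS.
- Peng, Kumar, Zhang, Levine (2019). Advantage-weighted regression. arXiv:1910.00177.
- Rashidinejad, Zhu, Ma, Jiao, Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS.
- Sinclair (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. Combin. Probab. Comput. 1.
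- Y. Wang, Wu, He, Tan (2021). Greedy-step off-policy reinforcement learning. arXiv:2102.11717.
- Z. Wang et al. (2020). Critic regularized regression. NeurIPS.
- Yamagata, Khalil, Santos-Rodríguez (2023). Q-learning Decision Transformer. ICML.

## Appendix A Theoretical Analysis

### A.1 Proof of Proposition 1

We show by induction that $g_t\le\bar R(s_t)$. Under this condition the event in (3) has positive probability. The chosen action belongs to a data trajectory with $R_t\ge g_t$. By (2) and $V\le\bar R$,

$$
g_t-r_t\le\tilde R_{t+1}\le\bar R(s_{t+1}),
$$

so $g_{t+1}\le\bar R(s_{t+1})$. At the last step this gives $g_H\le0$. Summing $r_t\ge g_t-g_{t+1}$ proves the claim. ∎

### A.2 Proof of Lemma 1

Fix a trajectory and put $S_u=\sum_{k<u}\delta_k$, so that $S_H=G-V(s_0)$. With indices restricted to $u\le H$, define

$$
M_t=\max_{t\le u\le t+N}S_u,\qquad M_t'=\max_{t<u\le t+N}S_u .
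$$

Then $A_t^+=M_t-S_t$ and $A_t^-=M_t-M_t'$. For $N<u\le H$, let

$$
e_u=\Big(S_u-\max_{u-N\le k<u}S_k\Big)^+,
$$

and let $e_u=0$ otherwise. We have $M_{t+1}=M_t'+e_{t+N+1}$. Since $M_0-M_H=A_0^+-S_H=\tilde R_0-G$, telescoping gives

$$
\sum_{t<H}A_t^-=\tilde R_0-G+\sum_ue_u. \tag{4}
$$

If $N=\infty$, the last sum is empty.

Suppose $N<\infty$ and fix $k<H$. Let $u_1<\dots<u_m$ be the indices in $(k,k+N]$ with $e_u>0$, and put $u_0=k$. Since $u_j-N\le u_{j-1}<u_j$, we have $e_{u_j}\le S_{u_j}-S_{u_{j-1}}$. Therefore

$$
\sum_{k<u\le k+N}e_u\le S_{u_m}-S_k\le A_k^+ .
$$

Each $u$ with $e_u>0$ appears on the left for exactly $N$ values of $k$. Hence $N\sum_ue_u\le\sum_kA_k^+$.

Take expectations in (4) and use $\mathbb EA_t^-=\beta\,\mathbb EA_t^+$. ∎

### A.3 Proof of Theorem 1

The return of the executed path is $V(s_0)$ plus the sum of its TD errors. Piece $k$ has length at most $N$, so it contributes at most $(A_{t_k}^{i_k})^+$. The return is therefore at most

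$$
\tilde R_0^{\,i_0}+\sum_{k\ge1}\big(A_{t_k}^{i_k}\big)^+ .
$$

By the definition of congestion, the expectation of the sum is at most $\kappa\sum_t\mathbb EA_t^+$. Lemma 1 gives the first inequality. If $i_0\sim\mathcal D$, then $\mathbb E_\nu\tilde R_0^{\,i_0}=U$, and rearranging gives the second.

For equality, take $H=1$ and one initial state. The data have reward $1$ with probability $p=1/(1+\kappa)$, and reward $0$ with probability $q=1-p$. Then $V(s_0)=\beta p/(\beta p+q)$ and $U=p+qV(s_0)$. Draw $i_0\sim\mathcal D$, and enter the rewarding trajectory at time $0$ if $i_0$ is the other one. This plan has return $1$ and congestion $q/p=\kappa$. Finally, $U-p=q\beta/(\beta+\kappa)$, as required. ∎

### A.4 Proof of Corollary 1

Assume $C_L(\pi)<\infty$. Draw a path from $\pi$ and an independent uniform phase $\phi\in\{1,\dots,L\}$. Cut the path at those times $\phi,\phi+L,\phi+2L,\dots$ that are below $H$. For a piece starting at time $t$, draw a data trajectory conditioned on having the same window $w_t$ as the path.

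This is a stitching plan with return $J(\pi)$. Each $t\in\{1,\dots,H-1\}$ is a cut with probability $1/L$. The plan therefore enters $i$ at time $t$ with probability

$$
\frac1L\,\mathbb P_\pi(w_t=w_t^i)\,\frac{\mathcal D(i)}{\mathcal D(w_t=w_t^i)}\le\frac{C_L(\pi)}L\,\mathcal D(i).
$$

Apply Theorem 1, using $\tilde R_0\le\bar R(s_0)$ and $U-J(\mathcal D)\le1$.

For the converse, let $H=L+1$. Let $\pi$ follow a path $x_0,\dots,x_{L+1}$ whose last step pays $1$. All other rewards are zero. The data consist of:

- mass $1/C$ that follows the path from $x_0$ and leaves it at $x_L$;
- mass $1/C$ that starts elsewhere, joins at $x_1$ and follows the path to the end;
- for each $t=1,\dots,L$, mass $(1-2/C)/L\ge1/(2L)$ that starts elsewhere, reaches $x_t$ and leaves at once.

Off the path, each trajectory uses its own states. The first two trajectories give $C_L(\pi)\le C$.

At $x_t$, mass $2/C$ has $R_t\le1$, and mass at least $1/(2L)$ has $R_t=0$. Hence

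$$
1-V(x_t)\ge\frac{1/(2L)}{2\beta/C+1/(2L)}=\frac{C}{C+4\beta L}.
$$

Only the first trajectory starts at $x_0$, so $\bar R(x_0)\le\max_{1\le t\le L}V(x_t)$. ∎

### A.5 Proof of Corollary 2

Assume $\kappa_\pi<\infty$ and draw $i_0\sim\mathcal D$. In state $s$ at time $t$, inspect the next action $a$ of the current trajectory. Keep the trajectory with probability $\min\{1,\pi(a\mid s)/\mu(a\mid s)\}$. Otherwise draw $a'$ in proportion to $(\pi-\mu)^+(\cdot\mid s)$, and enter a trajectory drawn from $\mathcal D(\cdot\mid s_t=s,a_t=a')$.

By the Markov property and induction, the uninspected part of the current trajectory is always a run of $\mu$, given everything inspected so far. The executed action thus has law $\min(\pi,\mu)+(\pi-\mu)^+=\pi$, and the plan has return $J(\pi)$.

A trajectory $i$ with $(s_t^i,a_t^i)=(s,a')$ is entered at time $t$ with probability

$$
d^\pi(s)\,(\pi-\mu)^+(a'\mid s)\,\frac{\mathcal D(i)}{d^\mu(s,a')} .
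$$

So the congestion is at most $\kappa_\pi$, and Theorem 1 applies. ∎

### A.6 Proof of Theorem 2

Write $B=B_\epsilon(f)\ge1$. All rewards below are nonnegative, so $V$ and $R$ lie in $[0,1]$ by Proposition 1. Paths that end early are padded with zero-reward steps.

A *corridor* of length $\ell$ is a chain $z_\ell\to\dots\to z_1$ that is entered only at $z_\ell$. Each of $z_\ell,\dots,z_2$ has a single action with zero reward. We call $z_1$ its *fork*.

**Lemma 2.** *Let $d\ge0$. Suppose that all data at the fork have $R\ge m-d$, and a fraction at least $p>0$ have $R\ge m$. Then $V(z_\ell)\ge m-d\lambda^\ell$, where $\lambda=(1-p)/(1-p+\beta p)$.*

*Proof.* The law with mass $p$ at $m$ and mass $1-p$ at $m-d$ has expectile $m-\lambda d$. By monotonicity, $V(z_1)\ge m-\lambda d$. By (2), a trajectory's memory return at $z_{i+1}$ is the maximum of its memory return at $z_i$ and $V(z_i)$. The hypothesis therefore holds at $z_2$ with $\lambda d$ in place of $d$, and induction finishes the proof. ∎

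**Reduction to a trap.** A *trap* is an MDP with data and an entrance $y$, such that $V(y)\ge1-\epsilon/2$ and $\pi_f$ earns at most $2\epsilon$ from $y$.

Given a trap, add an initial state $s_0$ with two actions. The safe action has mass $1-\theta$, pays $1-\epsilon$ and ends the episode. The other has mass $\theta$, pays nothing and leads to $y$.

Safe trajectories have $R_0=1-\epsilon$, and all others have $R_0\ge1-\epsilon/2$. Hence $V(s_0)>1-\epsilon$, which proves item 1. Safe trajectories have negative advantage, so by (1) some other trajectory has positive advantage and positive weight. Since $f$ is nondecreasing, $\pi_f$ plays safe with probability at most $1-\theta$. This probability is zero if $f$ vanishes on $(-\infty,0)$. Items 2 and 3 follow, and it remains to build traps.

**A trap of length $O(1+\ln B)$.** Let $\ell=\lceil\tau^{-1}\ln(8/\epsilon)\rceil$, so that $\eta:=(1-\tau)^\ell\le\epsilon/8$. Let $K$ be the least multiple of $4$ with

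$$
e^{-K/8}\le\frac{(1-\tau)\epsilon}{16B}.
$$

For $0\le j\le k<K$, a corridor of length $\ell$ starts at $y_{k,j}$. At its fork, *heads* leads to $y_{k+1,j}$ and *tails* leads to $y_{k+1,j+1}$. The data flip independent fair coins. The entrance is $y_{0,0}$, and every $y_{K,j}$ leads to one common state $x$. No reward is paid before $x$.

At $x$ there are three actions:

- *nothing* pays $0$ and ends the episode;
- *small* pays $\epsilon/2$ and ends the episode;
- *claim* leads to $K/4$ further steps, each offering a choice between rewards $4/K$ and $0$.

A data trajectory with $j<K/4$ tails claims, and collects $1-4j/K$ in total. Every other data trajectory plays *small* with probability $(1-\tau)/4$, and *nothing* otherwise.

*The critic.* Put $\psi(j)=(1-4j/K)^+$. We prove by backward induction that

$$
V(y_{k,j})\ge\psi(j)-4\eta(K-k)/K .
$$

For $k=K$ this holds because the memory return is at least the actual remaining return.

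For $k<K$, put $m=\psi(j)-4\eta(K-k-1)/K$. At the fork, heads gives $R\ge m$. Tails gives $R\ge m-4/K$, since $\psi(j+1)\ge\psi(j)-4/K$. Lemma 2 with $p=1/2$ has $\lambda=1-\tau$, so $V(y_{k,j})\ge m-4\eta/K$. This completes the induction, and $V(y_{0,0})\ge1-4\eta\ge1-\epsilon/2$.

*The actor.* By Hoeffding's inequality, the fraction of the data at $x$ that claims is

$$
p_c\le e^{-K/8}\le(1-\tau)\epsilon/(16B)\le1/80 .
$$

The fraction $p_s$ that plays *small* therefore lies in $[(1-\tau)/5,(1-\tau)/4]$, and at least half of the data play *nothing*. Conditionally on $x$,

$$
\beta\,\mathbb E(R-\epsilon/4)^+\le\beta\,(p_c+p_s\epsilon/4)\le\epsilon/8\le\mathbb E(R-\epsilon/4)^- .
$$

Hence $V(x)\le\epsilon/4$, and *small* has advantage at least $\epsilon/4$. All advantages are at most $1$, so

$$
\pi_f(\text{claim}\mid x)\le p_cB/p_s\le\epsilon/2 .
$$

The actor thus earns at most $\epsilon$ in the trap.

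The full construction takes $K\ell+K/4+3=O(1+\ln B)$ steps, with constants depending only on $\tau$ and $\epsilon$. This is at most $H$ when $\ln B\le cH$, for small $c$ and large $H$.

**A Markov trap.** Put

$$
n=\max(1,\lceil\ln B\rceil),\qquad K=\lceil8n/\epsilon\rceil,\qquad w=(1-\epsilon)/K,
$$

so that $2w\le\epsilon/(4n)$. Split $[\epsilon/4,\epsilon/2]$ into $n$ equal intervals. Since $f(\epsilon/2)/f(\epsilon/4)\le e^n$, on one of them $f$ grows by a factor of at most $e$. Its left endpoint $\zeta$ satisfies $f(\zeta+2w)\le e\,f(\zeta)$.

For $0\le k<K$, a corridor of length $\ell$, chosen below, starts at $y_k$. Its fork has three actions:

- *win* pays $w$ and leads to $y_{k+1}$;
- *pass* pays $0$ and leads to $y_{k+1}$;
- *quit* pays $0$ and ends the episode.

The entrance is $y_0$. The state $y_K$ pays $\epsilon$ and ends the episode. The behavior policy quits with probability $q_k$, and otherwise wins with conditional probability $\epsilon/4$. The best return from $y_k$ is $v_k=\epsilon+(K-k)w$.

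We choose the $q_k$ backward, maintaining

$$
V(y_k)\ge v_k-(K-k)w/K. \tag{5}
$$

This holds for $k=K$. Assume it for $k+1$. By Proposition 1, every trajectory that does not quit at fork $k$ has $R\in[v_{k+1}-w,\ v_{k+1}+w]$. The conditional law of this return does not depend on $q_k$.

The value of the fork is continuous in $q_k$. It is at least $v_{k+1}-w$ at $q_k=0$, and it is $0$ at $q_k=1$. We can therefore choose $q_k$ to make it equal to $v_{k+1}-w-\zeta$, which is at least $\epsilon/4$.

Equation (1) at the fork gives $\beta(1-q_k)\ge q_k\epsilon/4$. The fraction of winners is thus at least

$$
p=\frac\epsilon4\cdot\frac{\epsilon}{\epsilon+4\beta},
$$

which depends only on $\tau$ and $\epsilon$. Apply Lemma 2 with this $p$, with $d=1$, and with $m=w+V(y_{k+1})$. Choosing $\ell=O(\ln K)$ such that $\lambda^\ell\le w/K$ gives (5) for $k$. In particular, $V(y_0)\ge1-w\ge1-\epsilon/2$.

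At each fork, winners and passers have advantages in $[\zeta,\zeta+2w]$, so their weights differ by a factor of at most $e$. The actor therefore wins with probability at most $e(\epsilon/4)/(1-\epsilon/4)\le\epsilon$. It earns at most $\epsilon+Kw\epsilon\le2\epsilon$.

The full construction takes $K\ell+2=O(n\ln(n+1))$ steps. This is at most $H$ when $\ln B\le cH/\ln H$, for small $c$ and large $H$. ∎

### A.7 Proof of Proposition 2

For $s\in\mathcal S_t$, put

$$
Z(s)=\mathbb E\big[e^{R_t/\alpha}\mathbf 1\{s_t=s\}\big],\qquad
\tilde Z(s)=\mathbb E\big[e^{\tilde R_t/\alpha}\mathbf 1\{s_t=s\}\big].
$$

Pointwise, $e^{\tilde R_t/\alpha}-e^{R_t/\alpha}\le e^{V(s_t)/\alpha}A_t^-/\alpha$. By (1) and $x^+\le e^x$, this gives $\tilde Z(s)\le(1+\beta)Z(s)$.

If action $a$ leads from $s$ to $s'$, then by (2),

$$
Z(s)\,\pi_f(a\mid s)=\mathbb E\big[e^{R_t/\alpha}\mathbf 1\{s_t=s,a_t=a\}\big]\le e^{r(s,a)/\alpha}\tilde Z(s').
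$$

Multiply these inequalities along a path of $\pi_f$. We have $\tilde Z(s_H)\le1$, and $\tilde Z(s_0)\ge e^{U/\alpha}$ by Jensen's inequality. Hence

$$
G\ \ge\ U-\alpha H\ln(1+\beta)+\alpha\sum_{t<H}\ln\pi_f(a_t\mid s_t).
$$

Under $\pi_f$, the last sum has expectation at least $-H\ln|\mathcal A|$. ∎

### A.8 The Gradient-Step Ordering

Let $\mathcal D$ be Markov and $N=\infty$. Choose a step size $h\ge0$ with $2h\max(\tau,1-\tau)\le1$, as Ma et al. require. Their gradient expectile operator, followed by the memory and a least-squares fit, gives

$$
\begin{aligned}
W(s)&=V(s)+2h\,\mathbb E[\tau\delta_t^+-(1-\tau)\delta_t^-\mid s_t=s],\\
R_t&=r_t+\max\big(R_{t+1},W(s_{t+1})\big),\\
V(s)&=\mathbb E[R_t\mid s_t=s].
\end{aligned}
$$

Here $\delta_t$ is the TD error of $V$, and all terminal values are zero.

**Proposition 3.** *Use $W$ as the baseline in $A_t$, $\tilde R_t$, $U$ and (3). Then Proposition 1 and the inequality of Lemma 1 hold with $b=\min(\beta,1)/2$. So do the upper bounds in Theorem 1 and Corollaries 1 and 2, with this $b$ replacing $\beta$ in Corollary 2.*

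*Proof.* It suffices to prove $W\le\bar R$ and the inequality of Lemma 1, since the other arguments use nothing else about the baseline.

Let $m(s)=\mathbb E[(W(s)-R_t)^+\mid s_t=s]$, with $m=0$ on $\mathcal S_H$, and let $\bar m(s)=\mathbb E[m(s_{t+1})\mid s_t=s]$. Identity (4), with baseline $W$, gives $\sum_t\mathbb E\,m(s_t)=U-J(\mathcal D)$. By the Markov property,

$$
\mathbb E[R_t\mid s_t,a_t]=r_t+V(s_{t+1})+m(s_{t+1}). \tag{6}
$$

Thus both $V(s)$ and $V(s)+\delta_t$ are at most $\bar R(s)$. Since $2h\tau\le1$, we obtain $W\le\bar R$.

Now condition on $s_t=s$, and put $D=V(s)-W(s)$. Then $\mathbb E(R_t-W(s))^+=D+m$. By (6), $\mathbb E\delta_t=-\bar m$, and so

$$
D=2h\big[(1-2\tau)\,\mathbb E\delta_t^-+\tau\bar m\big].
$$

If $\tau\ge1/2$, this gives $D+m\le m+\bar m$.

If $\tau<1/2$, then $D\ge0$. By (6),

$$
-\delta_t=D+W(s)-\mathbb E[R_t\mid s_t,a_t]+m(s_{t+1}),
$$

so Jensen's inequality gives $\mathbb E\delta_t^-\le D+m+\bar m$. Put $\vartheta=2h(1-2\tau)\le1-\beta$. Substituting into the formula for $D$ yields

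$$
(1-\vartheta)(D+m)\le m+2h(1-\tau)\bar m\le m+\bar m .
$$

In both cases $\min(\beta,1)(D+m)\le m+\bar m$. Averaging over states and summing over $t$ gives

$$
\min(\beta,1)\sum_t\mathbb E\big(R_t-W(s_t)\big)^+\le2\big(U-J(\mathcal D)\big).\qquad∎
$$
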